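\documentclass[10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\title{Singularly perturbed stochastic control with limited information:
application to the model reduction of bilinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}:
We ask how much a controller has to know in order to outperform the control designed on a reduced model. We consider control-affine slow-fast diffusions with time scale ratio $\eps$, Lipschitz coefficients, additive noise and contracting fast dynamics on which the control acts at subleading order. Any singular term in the slow drift is a linear image of the leading fast drift. The horizon is finite, the state cost is bounded and the control cost is quadratic. If the mutual information between control and noise is limited to $R/\eps$, the optimal cost converges to the value $V(R)$ of a control problem in the slow variables alone. The end point $V(0)$ is the cost of first reducing and then optimising, so no controller with $o(1/\eps)$ nats improves on that strategy in the limit. Moreover $V$ is either constant or strictly decreasing: either the reduced control is asymptotically optimal, or every asymptotically optimal controller needs $\gg1/\eps$ nats. For bilinear systems whose fast part is controllable from the noise, the effective Lagrangian is a semidefinite program. For their exit time problems, with nondegenerate effective noise and classical solutions of the limit equations, we determine both ends of the curve. In particular, $-V'(0+)$ is the squared Hankel norm of the eliminated subsystem, maximised over the reduced costate.

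\section{Introduction}

A reduced model is useful in control only if the controller designed on it performs well on the original system. Kebiri, Neureither and Hartmann \cite{KNH} ask when the fast variables of a stochastic system may be eliminated before the control problem is solved. They call this the \emph{model reduction problem} and study it for bilinear systems by means of forward-backward stochastic differential equations.

Much is known about the limit of the optimal cost as the time scale ratio $\eps$ tends to zero; see \cite{Kus,KP,AB,BG} and, more recently, \cite{GTYZ,GT,BK}. The limit equation involves only the slow variables, but the nearly optimal feedback that it produces usually depends on the fast ones. Zhang, Latorre, Pavliotis and Hartmann \cite{ZLPH} discuss conditions under which the control of the reduced model suffices, and they give an example in which it does not. This leaves two questions open. When the reduced control fails, can some other controller do better without resolving the fast scale? If not, how finely must that scale be resolved to obtain a given improvement?

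We answer both questions, measuring a controller by the amount of information that it uses. Our class of systems (Condition SF below) has Lipschitz coefficients, additive noise, contracting fast dynamics and a bounded state cost. It contains the bilinear dynamics of \cite{KNH}.
\begin{enumerate}
\item With a budget of $R/\eps$ nats, the optimal cost converges to the value $V(R)$ of a reduced problem in which the information rate is an additional control (Theorem \ref{thm:limit}). The curve $V$ joins the cost of ``first reduce, then optimise'' at $R=0$ to the limit of the unconstrained optimal cost at $R=\infty$.
\item The curve is either constant or strictly decreasing (Theorem \ref{thm:dich}). If model reduction loses anything, then $o(1/\eps)$ nats recover none of the loss and $O(1/\eps)$ nats never recover all of it.
\item For bilinear systems whose fast part is controllable from the noise, the reduced problem is explicit (Theorem \ref{thm:sdp}). For nondegenerate exit time problems with classical value functions we compute $V'(0+)$ and $\lim_{R\to\infty}R\,(V(R)-V(\infty))$ (Theorem \ref{thm:ends}). Without terminal cost, this yields an algebraic criterion for reduction and optimisation to commute (Corollary \ref{cor}).
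\end{enumerate}

Control with limited information is a subject of its own. For linear-quadratic Gaussian problems see \cite{TSM,TEM,KH}, and for the related theory of rational inattention see \cite{Sims,SRM}. For nonlinear systems in discrete time, Atay, Chandrasekaran and Kostina \cite{ACK} show that a minimisation of directed information over all causal policies determines the bit rate up to a logarithmic gap. To our knowledge, the singular limit of such a problem has not been determined before.

Several ingredients come from earlier work. The unconstrained limit $V(\infty)$ is given by the averaged Hamiltonian that is familiar from \cite{Kus,ZLPH,BK}. The matrix constraint and the rate function in Theorem \ref{thm:sdp} were found for linear sensors by Tanaka, Skoglund and Ugrinovskii \cite{TSU}. Our bound for arbitrary controllers is a continuous-time version of the argument in \cite{TKPM}; see \cite{COT} for sampled encoders. The others are credited in the appendix.

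\subsection{Set-up and problem statement}

An \emph{admissible control} on $[0,T]$ consists of a filtered probability space, an $\R^m$-valued Brownian motion $W$ for this filtration, and a progressively measurable $\R^d$-valued process $u$ with $\E\int_0^T|u_t|^2dt<\infty$. It drives a system with slow state $X^\eps\in\R^{n_s}$, fast state $Y^\eps\in\R^{n_f}$ and fixed initial data $(x_0,y_0)$. Its cost is
\begin{equation}\label{cost}
J^\eps(u)=\E\Big[\Phi(X^\eps)+\frac12\int_0^T|u_t|^2\,dt\Big],
\end{equation}
where $\Phi$ is a functional of the slow path. Let $I(u;W)$ be the mutual information, in nats, between the paths $u\in L^2([0,T];\R^d)$ and $W$. For a budget $\cI\in[0,\infty]$ we study
\begin{equation}\label{value}
V^\eps(\cI)=\inf\{J^\eps(u)\colon u\text{ admissible},\ I(u;W)\le\cI\}.
\end{equation}
Thus $V^\eps(\infty)$ is the usual optimal cost.

The constraint does not refer to any controller architecture. Suppose that $u$ is computed from a record of measurements and from randomness independent of $W$. Then $I(u;W)$ is at most the entropy of the record. Lower bounds on (\ref{value}) therefore apply to every sampled and quantised controller, whatever it measures and however much memory it has.

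\subsection{Outline}

Section \ref{sec:sys} describes the systems and the cell problem. Section \ref{sec:mor} defines the reduced problem and states the results. Section \ref{sec:ex} solves an example and discusses the scope of the theorems, and Section \ref{sec:out} concludes. The proofs are in the appendix.

\section{Singularly perturbed control systems}\label{sec:sys}

We consider the equations
\begin{equation}\label{sde}
\begin{aligned}
dX^\eps_t&=\big(-\eps^{-1/2}KF+a_1+b_1u_t\big)\,dt+C_1\,dW_t,\\
dY^\eps_t&=\big(\eps^{-1}F+\eps^{-1/2}(a_2+b_2u_t)\big)\,dt+\eps^{-1/2}C_2\,dW_t .
\end{aligned}
\end{equation}
The functions $F,a_i,b_i$ are evaluated at $(X^\eps_t,Y^\eps_t)$, and $K,C_1,C_2$ are constant matrices. The singular terms cancel in the equation for $X^\eps+\sqrt\eps KY^\eps$, whose coefficients are
\[
a=a_1+Ka_2,\qquad b=b_1+Kb_2,\qquad \bar C=C_1+KC_2 .
\]
We say that \textbf{Condition SF} holds if the following is true.
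\begin{enumerate}
\item The functions $F,a_1,a_2,b_1,b_2$ are globally Lipschitz.
\item There is a matrix $Q\succ0$ such that $2(y-y')^\top Q\,(F(x,y)-F(x,y'))\le-|y-y'|^2$ for all $x,y,y'$.
\item The functional $\Phi$ is bounded and Borel on $C([0,T];\R^{n_s})$. Either it is continuous, or $\bar C\bar C^\top\succ0$ and it is continuous at almost every path of $x_0+\bar CW$.
\end{enumerate}

The bilinear systems of \cite{KNH} are the case $d=1$ and
\begin{equation}\label{bil}
F=A_{22}y,\quad K=-A_{12}A_{22}^{-1},\quad a_i=A_{i1}x,\quad b_i=N_{i1}x+N_{i2}y+B_i,
\end{equation}
with $A_{22}$ Hurwitz. The state cost used there has the form
\begin{equation}\label{exit}
\Phi(X)=\int_0^\tau q_0(X_t)\,dt+q_1(X_\tau),\qquad \tau=\inf\{t\colon X_t\notin D\}\wedge T .
\end{equation}
Whenever we use (\ref{exit}), $D\ni x_0$ is a bounded connected open set with smooth boundary, and $q_0,q_1$ are continuous on $\bar D$. This cost satisfies item 3 if $\bar C\bar C^\top\succ0$.

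\subsubsection*{Remark}
In \cite{KNH} the control is charged until $\tau$, and in (\ref{cost}) until $T$. Without a budget the two values coincide, since $u$ can be switched off at $\tau$.

\subsection{From information constraints to a cell problem}

For fixed $x$, the frozen fast equation
\begin{equation}\label{frozen}
d\xi_t=F(x,\xi_t)\,dt+C_2\,dW_t
\end{equation}
has a unique invariant measure $\pi_x$. We set
\[
\bar a(x)=\int a(x,\cdot)\,d\pi_x,\qquad \bar b(x)=\int b(x,\cdot)\,d\pi_x,\qquad M(x)=\int (bb^\top)(x,\cdot)\,d\pi_x .
\]
A \emph{strategy} $\alpha$ is the joint law of $(W,u)$ for an admissible control on an interval $[0,L]$ of any finite length. Let $\xi^x$ solve (\ref{frozen}), with $\xi^x_0\sim\pi_x$ independent of $(W,u)$. The drift, energy and information rate of $\alpha$ are
\[
g_\alpha(x)=\frac1L\,\E\int_0^Lb(x,\xi^x_t)u_t\,dt,\qquad
e_\alpha=\frac1{2L}\,\E\int_0^L|u_t|^2dt,\qquad r_\alpha=\frac{I(u;W)}{L}.
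\]
The cell problem asks for the least energy that produces the drift $z\in\R^{n_s}$ at rate $r\in[0,\infty]$:
\begin{equation}\label{cell}
\cL(x,z,r)=\lim_{\delta\downarrow0}\,\inf\{e_\alpha\colon |g_\alpha(x)-z|\le\delta,\ r_\alpha\le r+\delta\}.
\end{equation}
An infimum over the empty set is $+\infty$. We show in Lemma \ref{lem:cell} that
\begin{equation}\label{endpoints}
\cL(x,z,0)=\min\big\{\tfrac12|v|^2\colon\bar b(x)v=z\big\},\qquad
\cL(x,z,\infty)=\min\big\{\tfrac12p^\top M(x)p\colon M(x)p=z\big\}.
\end{equation}

\section{Model reduction}\label{sec:mor}

A \emph{reduced control} is a pair $(z,r)$ of progressively measurable processes, on some filtered space with a Brownian motion $W$, such that $\int_0^T|z_t|^2dt<\infty$ almost surely and $r_t\in[0,\infty]$. Its trajectory solves
\begin{equation}\label{rsde}
dZ_t=(\bar a(Z_t)+z_t)\,dt+\bar C\,dW_t,\qquad Z_0=x_0 .
\end{equation}
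For $R\in[0,\infty]$ we define
\begin{equation}\label{rvalue}
\bar J(z,r)=\E\Big[\Phi(Z)+\int_0^T\!\cL(Z_t,z_t,r_t)\,dt\Big],\qquad
V(R)=\inf\Big\{\bar J(z,r)\colon\E\int_0^T\! r_t\,dt\le R\Big\}.
\end{equation}

\subsection*{Interpretation of the end points}

By (\ref{endpoints}), $V(0)$ is the infimum of $\E[\Phi(Z)+\frac12\int_0^T|v_t|^2dt]$ subject to
\begin{equation}\label{naive}
dZ_t=(\bar a(Z_t)+\bar b(Z_t)v_t)\,dt+\bar C\,dW_t .
\end{equation}
This is the model obtained by eliminating the fast variables while treating the control as a parameter. So $V(0)$ is the cost of first reducing and then optimising. For the cost (\ref{exit}), the dynamic programming equations at $R=0$ and $R=\infty$ are
\begin{align}
-\partial_tU^0&=\mathcal GU^0+q_0-\tfrac12|\bar b^\top\nabla U^0|^2,\label{hjb0}\\
-\partial_tU^\infty&=\mathcal GU^\infty+q_0-\tfrac12(\nabla U^\infty)^\top M\,\nabla U^\infty.\label{hjbinf}
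\end{align}
Here $\mathcal G=\frac12\bar C\bar C^\top\colon\nabla^2+\bar a\cdot\nabla$, and both functions equal $q_1$ if $t=T$ or $x\in\partial D$. By a \emph{classical solution} we mean a solution in $C^{1,2}([0,T)\times D)\cap C([0,T]\times\bar D)$ with bounded spatial gradient.

\subsection{Convergence of the control value}

\begin{Theorem}\label{thm:limit}
Let Condition SF hold. Let $\cI_\eps\in(0,\infty]$ be budgets with $\cI_\eps\to\infty$ and $\eps\cI_\eps\to R\in[0,\infty]$ as $\eps\to0$. Then
\[
V^\eps(\cI_\eps)\to V(R).
\]
\end{Theorem}

In particular $V^\eps(\infty)\to V(\infty)$, whereas $\liminf J^\eps(u^\eps)\ge V(0)$ for all controls with $I(u^\eps;W)=o(1/\eps)$. The proof shows that $V(0)$ is approached by taking piecewise constant, nearly optimal controls of (\ref{naive}) and applying them unchanged to (\ref{sde}).

\begin{Theorem}\label{thm:dich}
Let Condition SF hold. Then $V$ is convex on $[0,\infty)$ and continuous on $[0,\infty]$, and exactly one of the following is true.
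\begin{enumerate}
\item[(a)] $V$ is constant, so that reduction and optimisation commute.
\item[(b)] $V$ is strictly decreasing, and every family of controls with $J^\eps(u^\eps)-V^\eps(\infty)\to0$ satisfies $\eps\,I(u^\eps;W)\to\infty$.
\end{enumerate}
\end{Theorem}

The proofs are given in Appendices \ref{app:limit} and \ref{app:dich}.

\subsection{The limit for bilinear systems}

We say that \textbf{Condition BL} holds if, in addition to Condition SF,
\[
F(x,y)=Ay,\qquad b(x,y)u=\bar b(x)u+\sum_{j=1}^du_j\bar N_jy
\]
with constant matrices $A$ and $\bar N_j$, and the pair $(A,C_2)$ is controllable. The dependence on $x$ may be nonlinear. In the case (\ref{bil}) we have $A=A_{22}$ and $\bar N_1=N_{12}-A_{12}A_{22}^{-1}N_{22}$.

Now $\pi_x=\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ solves $A\Sigma+\Sigma A^\top=-C_2C_2^\top$. Following \cite{TSU}, put
\[
\cS=\{S=S^\top\colon S\prec\Sigma,\ AS+SA^\top\preceq0\},\qquad
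\rho(S)=\tr A+\tfrac12\tr\big(C_2^\top(\Sigma-S)^{-1}C_2\big).
\]
The matrix $S$ will be the covariance of the controller's estimate of the fast state, and $\rho(S)$ the rate needed to maintain that estimate. For $p\in\R^{n_s}$ let $G_p\in\R^{d\times n_f}$ have the rows $p^\top\bar N_j$, and set
\[
\sigma(p)^2=\lambda_{\max}(\Sigma\,\Omega_p),\qquad \Omega_p=\int_0^\infty e^{A^\top t}G_p^\top G_p\,e^{At}\,dt .
\]
Thus $\sigma(p)$ is the largest Hankel singular value, or Hankel norm, of the linear system $(A,C_2,G_p)$; see \cite{Ant}.

\begin{Theorem}\label{thm:sdp}
Let Condition BL hold and let $r<\infty$. Then $\cL(x,z,r)$ is the minimum of $\frac12(|v|^2+\tr\Xi)$ over $v\in\R^d$, $w=(w_1,\dots,w_d)\in\R^{n_f\times d}$, $\Xi\in\R^{d\times d}$ and $S\in\cS$, subject to
\begin{equation}\label{sdp}
\bar b(x)v+\sum_j\bar N_jw_j=z,\qquad
\begin{pmatrix}S&w\\ w^\top&\Xi\end{pmatrix}\succeq0,\qquad \rho(S)\le r .
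\end{equation}
If information has the price $\lambda>0$, the corresponding Hamiltonian is
\begin{equation}\label{ham}
\inf_{z,r}\{p\cdot z+\cL(x,z,r)+\lambda r\}
=-\tfrac12|\bar b(x)^\top p|^2-\sup_{S\in\cS}\big\{\tfrac12\tr(G_pSG_p^\top)-\lambda\rho(S)\big\}.
\end{equation}
The last supremum vanishes if and only if $\sigma(p)^2\le\lambda$.
\end{Theorem}

By a Schur complement, $\rho(S)\le r$ is a semidefinite constraint. In the next theorem $\|\cdot\|_*$ denotes the sum of the singular values.

\begin{Theorem}\label{thm:ends}
Let Condition BL hold, with the cost (\ref{exit}) and $\bar C\bar C^\top\succ0$.
\begin{enumerate}
\item[(a)] Suppose that (\ref{hjb0}) has a classical solution, and let $\sigma_*=\sup_{[0,T)\times D}\sigma(\nabla U^0)$. Then
\[
V(R)\ge V(0)-\sigma_*^2R\quad(0\le R<\infty),\qquad V'(0+)=-\sigma_*^2 .
\]
In particular, $V$ is constant if and only if $\bar N_j^\top\nabla U^0\equiv0$ for all $j$.
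\item[(b)] Suppose that (\ref{hjbinf}) has a classical solution. Let $Z^*$ solve (\ref{rsde}) with the feedback $z=-M\nabla U^\infty$ up to $\tau$, and put $p^*_t=\nabla U^\infty(t,Z^*_t)$. Then, as $R\to\infty$,
\[
V(R)=V(\infty)+\frac{\kappa^2}{4R}+o(1/R),\qquad\kappa=\E\int_0^\tau\|G_{p^*_t}C_2\|_*\,dt .
\]
\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{cor}
Consider the system (\ref{bil}) under the hypotheses of Theorem \ref{thm:ends}(a), with $q_1=0$ and $q_0\not\equiv0$. Reduction and optimisation commute if and only if
\[
N_{12}=A_{12}A_{22}^{-1}N_{22}.
\]
Otherwise alternative (b) of Theorem \ref{thm:dich} holds.
\end{Corollary}

These results are proved in Appendices \ref{app:sdp} and \ref{app:ends}.

\section{An example}\label{sec:ex}

\subsection{Langevin dynamics with a multiplicative control}

Let $f$ be a Lipschitz force, $N$ an orthogonal matrix and $u$ a scalar control, and consider
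\begin{equation}\label{langevin}
dX_t=\eps^{-1/2}Y_t\,dt,\qquad
dY_t=\big(-\eps^{-1}Y_t+\eps^{-1/2}(f(X_t)+u_tNY_t)\big)\,dt+\sqrt{2/\eps}\,dW_t .
\end{equation}
For $N=-\Id$ the control modulates the friction. For a planar rotation by a right angle it is a magnetic field. Here $\bar b=0$, so the reduced model (\ref{naive}) contains no control at all.

We have $\Sigma=\Id$, $\cS=\{0\preceq S\prec\Id\}$ and $\rho(S)=\tr\big(S(\Id-S)^{-1}\big)$. The constraint $\rho(S)\le r$ forces $S\preceq\frac r{1+r}\Id$, and a matrix of rank one attains this bound in any given direction. Hence $\cL(x,z,r)=\frac12(1+1/r)|z|^2$ for $r>0$. By the Cauchy--Schwarz inequality it is best to take $r_t$ proportional to $|z_t|$. For every $\Phi$ as in Condition SF and $0<R<\infty$ we obtain
\[
\lim_{\eps\to0}V^\eps(R/\eps)=\inf_z\Big\{\E\Big[\Phi(Z)+\frac12\int_0^T|z_t|^2dt\Big]+\frac1{2R}\Big(\E\int_0^T|z_t|\,dt\Big)^2\Big\},
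\]
where $dZ_t=(f(Z_t)+z_t)\,dt+\sqrt2\,dW_t$. By following the thermal fluctuations of the velocity, a single input steers the position in every direction. The information budget appears as an $L^1$ penalty. The Hamiltonian (\ref{ham}) is $-\frac12(|p|-\sqrt{2\lambda})_+^2$, and $\sigma(p)^2=|p|^2/2$.

\subsection{Discussion}

The constant $\sigma_*$ is computed from the reduced solution and from Lyapunov equations, so Theorem \ref{thm:ends}(a) can be used to test a reduced controller after it has been designed. On the original time scale the eliminated subsystem is $(A/\eps,C_2/\sqrt\eps,G_p)$, whose squared Hankel norm is $\eps\sigma(p)^2$. Since $R=\eps\cI$, the supremum of this squared norm is, to leading order, the most that can be saved per nat, and the bound is sharp for small $R$. At the other end, if $\kappa>0$, coming within a small $\delta$ of the optimal cost takes about $\kappa^2/(4\delta\eps)$ nats, where $\eps\to0$ is taken first.

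The lower bounds apply to digital controllers. The matching upper bound concerns mutual information, with a sensor that has access to the past of the noise. We do not claim that a binary code attains the same constant $R$.

\subsubsection*{Remark}
The limiting control coefficients stated in \cite[Section 3]{KNH} contain none of the blocks $N_{21},N_{22},B_2$. For (\ref{langevin}) with $f(x)=-x$ they give a limit without control, whereas the correct limit has $M=\Id$. Theorem \ref{thm:limit} with $\cI_\eps=\infty$ shows that for (\ref{bil}) they should be replaced by
\[
M=\bar b\,\bar b^\top+\bar N_1\Sigma\bar N_1^\top,\qquad \bar b(x)=(N_{11}+KN_{21})x+B_1+KB_2 .
\]
Our proofs do not use the convergence theorem of \cite{KNH}.

\section{Conclusions and outlook}\label{sec:out}

Under Condition SF, first reducing and then optimising is asymptotically the best that can be done with $o(1/\eps)$ nats. Any loss is recovered gradually on the scale $1/\eps$, along a curve that is the value of a control problem in the slow variables.

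We have not obtained a rate of convergence in $\eps$. Condition SF also excludes state-dependent noise, fast variables that mix without contracting, such as those in the periodic potential of \cite{ZLPH}, and controls that enter the fast drift at order $1/\eps$. In the last case oscillating open-loop controls can help without using any information, so we expect the end point $V(0)$ to change.

\appendix

\section{Proofs and technical lemmas}

The idea of the proof of Theorem \ref{thm:limit} is to cut $[0,T]$ into blocks of length $h$ with $\eps\ll h\ll1$, as in Khasminskii's averaging method \cite{Kha}. Conditionally on the past, an arbitrary control is a strategy on each block. The chain rule for mutual information then distributes the budget over the blocks.

Condition SF is in force throughout. The letter $c$ denotes constants that depend only on the data, $\|\cdot\|$ is the supremum norm in time, and $\|\cdot\|_2$ is the $L^2$ norm in time. We write $o_P(1)$ for quantities that tend to zero in probability and $O_P(1)$ for tight ones. Time integrals without limits are over $[0,T]$.

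We use the chain rule, the data processing inequality, the weak lower semicontinuity of mutual information and the Donsker--Varadhan inequality \cite{DE,Gray}. We also use two standard bounds involving the relative entropy $\mathrm{KL}$:
\begin{equation}\label{KL}
I(\zeta;W)\le\E\,\mathrm{KL}\big(\mathrm{Law}(\zeta\,|\,W)\,\|\,\nu\big),\qquad
\mathrm{KL}\Big(\mathrm{Law}\big(W+\textstyle\int_0^\cdot\theta\,dt\big)\,\big\|\,\mathrm{Law}(W)\Big)\le\tfrac12\E\|\theta\|_2^2 .
\end{equation}
The first holds for every probability measure $\nu$. The second holds for progressively measurable $\theta$, by Girsanov's theorem.

\subsection{The cell problem}

If $\eta=y-y'$ satisfies $\dot\eta=F(x_t,y_t)-F(x'_t,y'_t)+\theta_t$, then Condition SF gives
\begin{equation}\label{energy}
\frac d{dt}\,\eta^\top Q\eta\le-\tfrac12|\eta|^2+c|x_t-x'_t|^2+c|\theta_t|^2 .
\end{equation}
Hence solutions of (\ref{frozen}) with the same noise approach each other exponentially fast. The stationary solutions driven by one two-sided Brownian motion satisfy $|\xi^x_t-\xi^{x'}_t|\le c|x-x'|$, so $\bar a$ and $\bar b$ are Lipschitz. By It\^o's formula, all moments of a solution started at a point are bounded in time.

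We write $v_\alpha=L^{-1}\E\int_0^Lu_t\,dt$, so that $\frac12|v_\alpha|^2\le e_\alpha$. A strategy is \emph{constant} if $u\equiv v_\alpha$.

\begin{Lemma}\label{lem:cell}
Let $\alpha$ denote a strategy of length $L$.
\begin{enumerate}
\item[(i)] We have $|g_\alpha(0)|+\mathrm{Lip}(g_\alpha)\le c\sqrt{e_\alpha}$. If $r_\alpha<\infty$, then $\sup_x|g_\alpha(x)-\bar b(x)v_\alpha|\le c\sqrt{e_\alpha r_\alpha}$.
\item[(ii)] For $L'\ge L$ there is a strategy $\alpha[L']$ of length $L'$ whose drift, energy and rate are those of $\alpha$ times a factor in $[1-L/L',1]$. The factor is $1$ if $L'/L$ is an integer.
\item[(iii)] If $r_\alpha<\infty$ and $\gamma\in[0,1]$, there is a strategy $\alpha^\gamma$ with energy at most $e_\alpha$, rate at most $\gamma r_\alpha$, and drift uniformly within $c(1-\gamma)\sqrt{e_\alpha r_\alpha}$ of $g_\alpha$. For $\gamma=0$ it is constant.
\item[(iv)] There are strategies $\beta_0=0,\beta_1,\beta_2,\dots$ of finite rate such that, for all $\alpha$, $x$ and $\delta>0$, some $j$ satisfies $|g_{\beta_j}(x)-g_\alpha(x)|<\delta$, $e_{\beta_j}<e_\alpha+\delta$ and $r_{\beta_j}<r_\alpha+\delta$.
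\item[(v)] The function $\cL$ is lower semicontinuous, $|z|\le c(1+|x|)\sqrt{\cL(x,z,r)}$, and (\ref{endpoints}) holds.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) The first bound follows from the Cauchy--Schwarz inequality and the above coupling. For the second we use the argument of \cite{RZ,XR}. Fix $x$, a unit vector $p$ and a deterministic path $u$, and let
\[
\Lambda_u(W)=\int_0^Lp^\top\big(\E[b(x,\xi^x_t)\,|\,W]-\bar b(x)\big)u_t\,dt .
\]
This functional is centred. By (\ref{energy}) it changes by at most $c\|u\|_2\|\theta\|_2$ when $W$ is shifted by $\int_0^\cdot\theta\,dt$. Gaussian concentration \cite{Bog} gives $\E\exp(s\Lambda_u-c^2s^2\|u\|_2^2/2)\le1$ for $s>0$. We integrate this over the law of $u$ and apply the Donsker--Varadhan inequality to the joint law of $(u,W)$. The result is
\[
s\,p\cdot(g_\alpha(x)-\bar b(x)v_\alpha)-c^2s^2e_\alpha\le r_\alpha .
\]
Now optimise over $s$ and $p$.

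(ii) Concatenate $\lfloor L'/L\rfloor$ independent copies of $\alpha$ and use $u=0$ on the remainder. At the start of each copy, $\xi^x$ has law $\pi_x$ and is independent of that copy. Information is additive over the copies. If $\alpha$ is constant, we instead keep the constant on all of $[0,L']$.

(iii) Toss an independent coin. Use $\alpha$ with probability $\gamma$ and the constant $v_\alpha$ otherwise. Conditioning on the coin bounds the rate, and (i) bounds the change of drift.

(iv) Every control is an $L^2$ limit of adapted step controls with finitely many values, and these have finite information. So it suffices to take a dense sequence among the triples $(g_\alpha,e_\alpha,r_\alpha)$ with $r_\alpha<\infty$, in the separable space $C(\R^{n_s};\R^{n_s})\times\R^2$ with locally uniform convergence.

(v) The first two claims follow from the first bound in (i). The formula for $r=0$ follows from the second bound, with constant strategies attaining the minimum. For $r=\infty$ we use the identity
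\begin{equation}\label{square}
\frac1{2L}\,\E\int_0^L|u_t-b(x,\xi^x_t)^\top p|^2dt=e_\alpha-p\cdot g_\alpha(x)+\tfrac12p^\top M(x)p .
\end{equation}
It shows that $\cL(x,z,\infty)\ge\sup_p\{p\cdot z-\frac12p^\top M(x)p\}$, which is the claimed value. If $z=M(x)p$, this value is approached as $L\to\infty$ by $u_t=b(x,\xi_t)^\top p$, where $\xi$ solves (\ref{frozen}) from $0$.
\end{proof}

\subsection{Approximation of reduced controls}

\begin{Lemma}\label{lem:cont}
Let $Z^n$ solve (\ref{rsde}) with drifts $z^n$ such that $\|z^n\|_2=O_P(1)$. Then $(Z^n)$ is tight, and $\|X^n-Z^n\|=o_P(1)$ implies $\E|\Phi(X^n)-\Phi(Z^n)|\to0$. The hypothesis holds if $|z^n_t|\le c(1+|Z^n_t|)\sqrt{e^n_t}$ with $\sup_n\E\int e^n_t\,dt<\infty$.
\end{Lemma}

\begin{proof}
Tightness and the last claim follow from Gronwall's lemma and the Cauchy--Schwarz inequality. Let $\mathrm{osc}_\delta(\phi)$ be the oscillation of $\Phi$ on the open ball of radius $\delta$ about the path $\phi$. It suffices to show that $\mathrm{osc}_\delta(Z^n)\to0$ in probability as $\delta\to0$, uniformly in $n$. For continuous $\Phi$ this follows from tightness.

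In the other case write $Z^n=x_0+\bar C(W+\int_0^\cdot\theta^n dt)$ with $\|\theta^n\|_2=O_P(1)$. Switch off $\theta^n$ when $\int_0^t|\theta^n|^2ds$ reaches a level $k$. For large $k$ this changes $Z^n$ with uniformly small probability. By (\ref{KL}), the modified laws have relative entropy at most $k/2$ with respect to the law of $x_0+\bar CW$, so they are uniformly absolutely continuous. Under the latter law $\mathrm{osc}_\delta\to0$ almost surely.
\end{proof}

A \emph{simple control} is an adapted process $(\alpha_t)$ that is constant on the intervals of a uniform grid and takes values in a finite set of strategies of finite rate. Its trajectory solves (\ref{rsde}) with $z_t=g_{\alpha_t}(Z_t)$, and its cost is $\E[\Phi(Z)+\int e_{\alpha_t}dt]$. For $R>0$ we call it \emph{$R$-feasible} if $\E\int r_{\alpha_t}dt<R$. We call it \emph{$0$-feasible} if all its values are constant strategies.

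\begin{Lemma}\label{lem:approx}
For $R\in[0,\infty]$, $V(R)$ is the infimum of the costs of $R$-feasible simple controls. Moreover, let $Z^n,z^n$ be as in Lemma \ref{lem:cont}, and let $\tilde z^n,r^n$ be progressively measurable with
\[
\int|z^n_t-\tilde z^n_t|\,dt=o_P(1),\qquad\limsup_n\E\int r^n_t\,dt\le R .
\]
Then
\begin{equation}\label{liminf}
V(R)\le\liminf_n\E\Big[\Phi(Z^n)+\int\cL(Z^n_t,\tilde z^n_t,r^n_t)\,dt\Big].
\end{equation}
\end{Lemma}

\begin{proof}
The infimum over simple controls is at least $V(R)$, because $\cL(x,g_\alpha(x),r_\alpha)\le e_\alpha$. We show that it is at most the right side of (\ref{liminf}). Applied to a constant sequence, this also proves the first claim. We may assume that the expectations in (\ref{liminf}) converge to a finite limit.

Let $\delta=1/n$. By Lemma \ref{lem:cell}(iv), for almost every $(t,\omega)$ there is a least index $j=j_t$ with
\[
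|g_{\beta_j}(Z^n_t)-\tilde z^n_t|<\delta,\qquad e_{\beta_j}<\cL(Z^n_t,\tilde z^n_t,r^n_t)+\delta,\qquad r_{\beta_j}<r^n_t+\delta .
\]
The process $(j_t)$ is progressively measurable. If $R=\infty$, put $\gamma=1$. Otherwise put
\[
R_n=\E\int r^n_t\,dt+T\delta,\qquad \gamma=\frac{R}{\max(R,R_n)+\delta}.
\]
Then $(1-\gamma)\sqrt{R_n}\to0$, and $\gamma R_n<R$ unless $R=\gamma=0$. By Lemma \ref{lem:cell}(iii), the strategies $\alpha_t=\beta_{j_t}^\gamma$ satisfy
\begin{equation}\label{resid}
\int|g_{\alpha_t}(Z^n_t)-z^n_t|\,dt=o_P(1),\qquad
\E\int e_{\alpha_t}dt\le\E\int\cL(Z^n_t,\tilde z^n_t,r^n_t)\,dt+o(1).
\end{equation}

For each fixed $n$ we make two further changes. First we replace $j_t$ by $0$ when it exceeds a large level. This does not increase the energy or the rate, and it changes the first integral in (\ref{resid}) arbitrarily little in probability. Then we approximate the finite-valued process $(j_t)$, in $dt\otimes d\mathbb P$-measure, by an adapted step process on a uniform grid with the same set of values. We obtain an $R$-feasible simple control for which (\ref{resid}) still holds.

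Let $\hat Z^n$ be its trajectory. By Lemma \ref{lem:cell}(i) and Gronwall's lemma, $\|\hat Z^n-Z^n\|$ is at most the first integral in (\ref{resid}) times $\exp(c\int(1+\sqrt{e_{\alpha_t}})\,dt)=O_P(1)$. Lemma \ref{lem:cont} completes the proof.
\end{proof}

\subsection{Convergence of the value}\label{app:limit}

Divide $[0,T]$ into blocks $[t_k,t_{k+1})$ of equal length $h=h_\eps$, with $h\to0$ and $L=h/\eps\to\infty$. For an admissible control $u$ with filtration $(\cF_t)$, set
\[
W^k_s=\eps^{-1/2}(W_{t_k+\eps s}-W_{t_k}),\qquad u^k_s=u_{t_k+\eps s},\qquad 0\le s\le L .
\]
For $t$ in block $k$, let $\alpha_t$ be the conditional law of $(W^k,u^k)$ given $\cF_{t_k}$. This is almost surely a strategy. Indeed, under the conditional law $W^k$ is a Brownian motion whose increments after $s$ are independent of $(W^k,u^k)|_{[0,s]}$, for rational $s$ and hence for all $s$. Note that $\E\int e_{\alpha_t}dt=\frac12\E\|u\|_2^2$.

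\begin{Lemma}\label{lem:comp}
Let $u=u^\eps$ be admissible controls with $\sup_\eps\E\|u^\eps\|_2^2<\infty$. Let $Z^\eps$ solve (\ref{rsde}) with $z_t=g_{\alpha_t}(Z^\eps_t)$. Then $\|X^\eps-Z^\eps\|=o_P(1)$.
\end{Lemma}

\begin{proof}
We drop the index $\eps$ and write
\[
f_t(x,y)=a(x,y)+b(x,y)u_t,\qquad \bar f_t(x)=\bar a(x)+g_{\alpha_t}(x).
\]
Both functions have Lipschitz constant at most $\ell_t=c(1+|u_t|+\sqrt{e_{\alpha_t}})$, and $\E\|\ell\|_2^2$ is bounded. By Lemma \ref{lem:cont}, the processes $Z$ are tight.

\emph{Step 1: a frozen slow state.} Fix $x$. On block $k$, let $\xi^x$ solve (\ref{frozen}) in the fast time $(t-t_k)/\eps$, driven by $W^k$ and started from a new independent variable $\zeta^x_k\sim\pi_x$. We claim that
\begin{equation}\label{Delta}
\Delta(x):=\sup_t\Big|\int_0^t\big(f_s(x,\xi^x_s)-\bar f_s(x)\big)ds\Big|=o_P(1).
\end{equation}
Given $\cF_{t_k}$ and $(\zeta^x_j)_{j<k}$, the integral of $f_s(x,\xi^x_s)$ over block $k$ has conditional mean $h\bar f_{t_k}(x)$. Split $f_s(x,\xi^x_s)=f'_s+f''_s$ according to whether $|\xi^x_s|\le h^{-1/4}$ or not, and split the conditional means in the same way. Since $\xi^x_s\sim\pi_x$, the Cauchy--Schwarz inequality gives $\E\int|f''_s|ds\to0$ and
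\[
\sum_k\E\Big(\int_{t_k}^{t_{k+1}}|f'_s|\,ds\Big)^2\le c\,h\,(1+|x|+h^{-1/4})^2\,\E\|\ell\|_2^2\to0 .
\]
By Doob's inequality, this sum controls the martingale formed by the centred block integrals of $f'$. It also controls the largest fluctuation within a block. This proves (\ref{Delta}).

\emph{Step 2: the reduced trajectory.} Let $Y^*$ solve
\[
dY^*_t=\eps^{-1}F(Z_t,Y^*_t)\,dt+\eps^{-1/2}C_2\,dW_t,\qquad Y^*_0=y_0,
\]
and let $Y^\circ$ solve the same equation with $0$ in place of $Z_t$. By (\ref{energy}), $\|Y^*-Y^\circ\|\le c\|Z\|$. The supremum of $|Y^\circ|$ over any interval of length $\eps$ has a bounded fourth moment, so $\E\|Y^\circ\|^4\le c/\eps$. As there are $T/h=o(1/\eps)$ blocks, we get
\begin{equation}\label{Ystar}
\eps\|Y^*\|^2=o_P(1),\qquad\eps\sum_k|Y^*_{t_k}-\zeta^x_k|^2=o_P(1).
\end{equation}
We claim that
\begin{equation}\label{Dstar}
\Delta^*:=\sup_t\Big|\int_0^t\big(f_s(Z_s,Y^*_s)-\bar f_s(Z_s)\big)ds\Big|=o_P(1).
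\end{equation}
Fix $\delta>0$. By tightness there are a finite set $\mathcal X$ and a number $n$ such that the following holds for small $\eps$, with probability at least $1-\delta$. The path $Z$ is uniformly within $\delta$ of an $\mathcal X$-valued function $(x_t)$ that is constant on each of at most $n$ intervals, which consist of whole blocks and cover $[0,T]$. On this event we integrate (\ref{energy}) over each block and use (\ref{Ystar}), which gives
\[
\int|Y^*_t-\xi^{x_t}_t|^2dt\le c\delta^2+c\,\eps\sum_{x\in\mathcal X}\sum_k|Y^*_{t_k}-\zeta^x_k|^2=c\delta^2+o_P(1).
\]
Replacing $(Z_t,Y^*_t)$ by $(x_t,\xi_t^{x_t})$ therefore yields
\[
\Delta^*\le2n\sum_{x\in\mathcal X}\Delta(x)+\|\ell\|_2\,(c\delta+o_P(1)).
\]
This estimate is pathwise, so $(x_t)$ need not be adapted. Since $\delta$ is arbitrary, (\ref{Dstar}) follows.

\emph{Step 3: the controlled system.} Let $\eta=Y-Y^*$ and $\psi=\eps\,\eta^\top Q\eta$. We apply (\ref{energy}) in fast time with $\theta=\sqrt\eps\,(a_2+b_2u)$:
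\[
\dot\psi+\tfrac12|\eta|^2\le c|X-Z|^2+c\,\ell^2\psi+c\,\eps\,\ell^2\big(1+|X|^2+|Y^*|^2\big).
\]
Let $T'$ be the first time at which $|X-Z|=1$, or $T$ if there is none. By (\ref{Ystar}), the integral of the last term over $[0,T']$ is $o_P(1)$. Gronwall's lemma gives, uniformly in $t\le T'$,
\[
\eps|\eta_t|^2+\int_0^t|\eta_s|^2ds\le o_P(1)+O_P(1)\int_0^t|X_s-Z_s|^2ds .
\]
The equation for $X+\sqrt\eps KY$ gives
\[
|X_t-Z_t|\le c\sqrt\eps\,|Y_t-y_0|+\Delta^*+\int_0^t\ell_s\big(|X_s-Z_s|+|\eta_s|\big)ds .
\]
We square this inequality and insert the previous one, together with (\ref{Ystar}) and (\ref{Dstar}). The result is $|X_t-Z_t|^2\le o_P(1)+O_P(1)\int_0^t|X_s-Z_s|^2ds$ for $t\le T'$. Hence $\sup_{t\le T'}|X_t-Z_t|=o_P(1)$, and $T'=T$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
\emph{Lower bound.} Take $u=u^\eps$ with $I(u;W)\le\cI_\eps$ and $J^\eps(u)\le V^\eps(\cI_\eps)+\eps$. Comparison with $u=0$ shows that $\E\|u\|_2^2$ is bounded. We may use the filtration generated by $(W,\int_0^\cdot u\,dt)$. Since $W^k$ is independent of $(W^{<k},u^{<k})$, the chain rule gives
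\[
I(u;W)\ge\sum_kI(u^{\le k};W^k\,|\,W^{<k})=\sum_kI(u^k;W^k\,|\,W^{<k},u^{<k})=\frac1\eps\,\E\int r_{\alpha_t}dt .
\]
Thus $\limsup\E\int r_{\alpha_t}dt\le R$. By Lemmas \ref{lem:cont} and \ref{lem:comp},
\[
J^\eps(u)=\E\Big[\Phi(Z^\eps)+\int e_{\alpha_t}dt\Big]+o(1).
\]
Lemma \ref{lem:approx}, with $\tilde z_t=z_t=g_{\alpha_t}(Z^\eps_t)$ and $r_t=r_{\alpha_t}$, now yields $V(R)\le\liminf V^\eps(\cI_\eps)$.

\emph{Upper bound.} Fix an $R$-feasible simple control $(\chi_t)$ with filtration $(\cF_t)$ and trajectory $Z$. Choose the blocks so that they refine its grid. Let $\upsilon_k$ be independent uniform variables, independent of $\cF_T$. Using $\upsilon_k$, draw $u^k$ from the conditional law of the control given the noise path $W^k$ under the strategy $\chi_{t_k}[L]$.

Given $\mathcal H_k=\cF_{t_k}\vee\sigma(\upsilon_j\colon j<k)$, the pair $(W^k,u^k)$ then has law $\chi_{t_k}[L]$. The increments of $W$ after $t_{k+1}$ are independent of $\mathcal H_{k+1}$. Hence $u$ is admissible for the filtration that at time $t\in[t_k,t_{k+1})$ is generated by $\mathcal H_k$ and $(W,u)|_{[t_k,t]}$, and its conditional strategies are $\alpha_t=\chi_t[L]$. By Lemma \ref{lem:cell}(ii) and Gronwall's lemma, $\|Z^\eps-Z\|\to0$. Lemmas \ref{lem:cont} and \ref{lem:comp} show that $\limsup J^\eps(u)$ is at most the cost of $\chi$.

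It remains to check the budget. The process $\chi$ has a finite number $n$ of possible paths, and $n$ does not depend on $\eps$. We apply the first bound in (\ref{KL}) to $\zeta=(\chi,u)$. Under the reference measure $\nu$, the path $\chi$ is uniform and, given $\chi$, the $u^k$ are independent with the control marginals of $\chi_{t_k}[L]$. Since $\chi_{t_k}$ is independent of $W^k$, the chain rule for relative entropy gives
\[
I(u;W)\le\log n+\sum_kL\,\E\,r_{\chi_{t_k}[L]}\le\log n+\frac1\eps\,\E\int r_{\chi_t}dt .
\]
By $R$-feasibility, and because $\cI_\eps\to\infty$, this is at most $\cI_\eps$ for small $\eps$. Lemma \ref{lem:approx} gives $\limsup V^\eps(\cI_\eps)\le V(R)$.
\end{proof}

\subsection{The dichotomy}\label{app:dich}

The next lemma rests on the fact that a nonconstant Lipschitz function of the fast state cannot be tracked exactly at a finite rate.

\begin{Lemma}\label{lem:rigid}
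If $r<\infty$ and $\cL(x,z,r)=\cL(x,z,\infty)<\infty$, then $\cL(x,z,0)=\cL(x,z,\infty)$.
\end{Lemma}

\begin{proof}
Write $z=M(x)p$, $\phi=b(x,\cdot)^\top p$ and $\xi=\xi^x$. It suffices to show that $\phi$ equals a constant $v$ almost everywhere with respect to $\pi_x$. For then $z=\bar b(x)v$ and $p^\top M(x)p=|v|^2$.

By the hypothesis and (\ref{square}), there are strategies of rate at most $r+1$ for which $\delta=L^{-1}\E\int_0^L|u_t-\phi(\xi_t)|^2dt$ is arbitrarily small. Fix $s>0$. By Lemma \ref{lem:cell}(ii) we may take $L\ge s$, so that $[0,L]$ contains at least $L/(2s)$ windows $[ks,(k+1)s]$. Let $u^k$ and $W^k$ be the control and the noise increments on window $k$. Then
\[
L(r+1)\ge I(u,\xi_0;W)\ge\sum_kI(u,\xi_0,W^{<k};W^k)\ge\sum_kI(u^k,\xi_{ks};W^k).
\]
By Markov's inequality, some window has information at most $6s(r+1)$ and expected integrated squared error at most $6s\delta$. Shift this window to $[0,s]$ and let $\delta\to0$. Lower semicontinuity gives $I(\phi(\xi_\cdot),\xi_0;W)<\infty$ on $[0,s]$, and hence $I(\phi(\xi_s);W\,|\,\xi_0)<\infty$.

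For almost every value of $\xi_0$, the variable $\phi(\xi_s)$ is thus a function of $W$ that has finite mutual information with $W$. Its law must be purely atomic. By (\ref{energy}) it is Lipschitz in Cameron--Martin directions, so it has a bounded Malliavin derivative. This derivative vanishes almost surely on each level set \cite[Section 1.3]{Nua}, and countably many level sets have full measure. So the variable is constant, which means that $\phi(\xi_s)=\E[\phi(\xi_s)\,|\,\xi_0]$. The variance of the right side tends to zero as $s\to\infty$, whereas that of the left side is the variance of $\phi$ under $\pi_x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dich}]
The function $V$ is bounded and nonincreasing. It is convex because two reduced controls can be mixed by tossing a coin at time zero. It is continuous at $0$ by (\ref{liminf}), and at $\infty$ because simple controls have finite rates. So if $V$ is not strictly decreasing, then $V(R)=V(\infty)$ for some finite $R$. We show that this implies $V(0)\le V(R)$.

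Take a minimising sequence $(z^n,r^n)$ for $V(R)$ and put $e^n_t=\cL(Z^n_t,z^n_t,r^n_t)$. Let $\mu_n$ be the law of $(Z^n_t,z^n_t,r^n_t,e^n_t)$ under $T^{-1}dt\otimes d\mathbb P$. By Lemmas \ref{lem:cell}(v) and \ref{lem:cont}, these laws are tight on $\R^{2n_s}\times[0,\infty)^2$. Along a subsequence they converge to a law $\mu$, which is carried by the closed set $\{\cL(x,z,r)\le e\}$.

Suppose that $\mu\{\cL(x,z,\infty)<e-\delta\}>\delta$ for some $\delta>0$. For every $\theta>0$, this event is contained in the open set
\[
\cO_\theta=\{|g_{\beta_j}(x)-z|<\theta\text{ and }e_{\beta_j}<e-\delta\text{ for some }j\}.
\]
Hence there are $\theta_n\to0$ with $\mu_n(\cO_{\theta_n})>\delta$ for large $n$. On $\cO_{\theta_n}$ let $\tilde z^n=g_{\beta_j}(Z^n)$ for the least such $j$, and elsewhere let $\tilde z^n=z^n$. Lemma \ref{lem:approx} with infinite rates gives $V(\infty)\le V(R)-T\delta^2$, a contradiction.

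Therefore $e=\cL(x,z,r)=\cL(x,z,\infty)$ almost surely under $\mu$. By Lemma \ref{lem:rigid}, also $e=\cL(x,z,0)$. The open sets
\[
\cO'_\theta=\{|\bar b(x)v-z|<\theta\text{ and }\tfrac12|v|^2<e+\theta\text{ for some }v\in\mathbb Q^d\}
\]
thus have full measure under $\mu$, and $\mu_n(\cO'_{\theta_n})\to1$ for suitable $\theta_n\to0$. On $\cO'_{\theta_n}$ let $\tilde z^n=\bar b(Z^n)v$ for the first such $v$ in an enumeration of $\mathbb Q^d$, and elsewhere let $\tilde z^n=0$. Since $\|z^n\|_2=O_P(1)$, we have $\int|z^n-\tilde z^n|dt=o_P(1)$. Lemma \ref{lem:approx} with zero rates gives $V(0)\le V(R)$.

Finally, let $V$ be strictly decreasing, and suppose that $\eps I(u^\eps;W)\le R\in(0,\infty)$ along a subsequence. By Theorem \ref{thm:limit}, the lower limit of $J^\eps(u^\eps)-V^\eps(\infty)$ along it is at least $V(R)-V(\infty)>0$.
\end{proof}

\subsection{The bilinear cell problem}\label{app:sdp}

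For $S\in\cS$ put $P=\Sigma-S$ and $\Pi=-(AS+SA^\top)=AP+PA^\top+C_2C_2^\top$. Then
\begin{equation}\label{SPi}
S=\int_0^\infty e^{At}\,\Pi\,e^{A^\top t}dt\succeq0,\qquad\rho(S)=\tfrac12\tr(\Pi P^{-1}).
\end{equation}
The block matrix in (\ref{sdp}) is positive semidefinite if and only if $w=S\Gamma^\top$ and $\Xi\succeq\Gamma S\Gamma^\top$ for some matrix $\Gamma$.

\begin{proof}[Proof of Theorem \ref{thm:sdp}]
\emph{Step 1: construction of strategies.} Take a point satisfying (\ref{sdp}), with $\Gamma$ as above, and put $H=\Pi^{1/2}P^{-1}$. We use the Kalman--Bucy construction of \cite{TSU}. Let $\xi$ solve (\ref{frozen}) from $0$ and let $W'$ be an independent Brownian motion. With zero initial values, define
\[
dO_t=H(\xi_t-\hat\xi_t)\,dt+dW'_t,\qquad d\hat\xi_t=A\hat\xi_t\,dt+\Pi^{1/2}dO_t,\qquad u_t=v+\Gamma\hat\xi_t .
\]
The error $\xi-\hat\xi$ has the drift matrix $A'=A-\Pi P^{-1}$, which satisfies $A'P+PA'^\top+C_2C_2^\top+\Pi=0$. Since $P\succ0$ and $(A',[C_2,\Pi^{1/2}])$ is controllable, $A'$ is Hurwitz. Substitution in the Lyapunov equation shows that the stationary covariance of $(\xi-\hat\xi,\hat\xi)$ is $\mathrm{diag}(P,S)$.

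As $L\to\infty$, the drift of this strategy therefore tends to $z$, and its energy tends to $\frac12(|v|^2+\tr\Gamma S\Gamma^\top)$. The control is a function of $O$. Using both bounds in (\ref{KL}), the second conditionally on $W$, we find that the rate is at most
\[
\frac1{2L}\,\E\int_0^L|H(\xi_t-\hat\xi_t)|^2dt\to\tfrac12\tr(HPH^\top)=\rho(S).
\]
Hence $\cL(x,z,r)$ is at most the value of the program.

\emph{Step 2: an arbitrary strategy.} Let $r_\alpha<\infty$, and let $\xi=\xi^x$ now be the stationary solution. Put $\hat\xi_t=\E[\xi_t\,|\,u|_{[0,t]}]$, $S_t=\E\,\hat\xi_t\hat\xi_t^\top$, $P_t=\Sigma-S_t$ and $v=v_\alpha$. Let the block matrix in (\ref{sdp}) be the time average over $[0,L]$ of the second moment matrix of $(\hat\xi_t,u_t-v)$. It is positive semidefinite. For almost every $t$, $u_t$ is determined by $u|_{[0,t]}$, so that $\E\,\xi_tu_t^\top=\E\,\hat\xi_t(u_t-v)^\top$. It follows that
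\[
g_\alpha(x)=\bar b(x)v+\sum_j\bar N_jw_j,\qquad e_\alpha=\tfrac12(|v|^2+\tr\Xi).
\]
We claim that
\begin{equation}\label{almost}
AS+SA^\top\preceq\Sigma/L,\qquad S\prec\Sigma,\qquad\rho(S)\le r_\alpha .
\end{equation}

For $\delta>0$ write $\xi_{t+\delta}=E\xi_t+\zeta$ with $E=e^{A\delta}$. The Gaussian variable $\zeta$ has a covariance $\Sigma_\delta\succ0$ and is independent of $(\xi_t,u|_{[0,t]})$. Jensen's inequality gives $S_{t+\delta}\succeq ES_tE^\top$. Hence $\int_0^{L-\delta}(ES_tE^\top-S_t)\,dt\preceq\delta\Sigma$. Dividing by $\delta$ and letting $\delta\to0$ proves the first claim.

For the other two we argue as in \cite{TKPM}. Let $s_0<\dots<s_n$ be a grid of spacing $\delta$ in $[0,L]$, and let $\mathsf h$ denote differential entropy. The chain rule, applied backwards in time, and the Markov property give
\[
I(u;W)\ge I(u;\xi_{s_0},\dots,\xi_{s_n})\ge\sum_{j<n}\big[\mathsf h(\xi_{s_j}\,|\,\xi_{s_{j+1}})-\mathsf h(\xi_{s_j}\,|\,\xi_{s_{j+1}},u)\big].
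\]
By stationarity, the first entropy in each bracket equals $\frac12\log\det(2\pi e\Sigma_\delta)$. The second is at most $\mathsf h(\tilde\xi\,|\,E\tilde\xi+\zeta)$, where $\tilde\xi=\xi_{s_j}-\hat\xi_{s_j}$. This in turn is at most its value for Gaussian variables with the same covariance. So the bracket is at least $\delta\rho_\delta(P_{s_j})$, where
\[
\rho_\delta(P)=\frac1{2\delta}\log\frac{\det(EPE^\top+\Sigma_\delta)}{\det P}
=\frac1{2\delta}\log\big[\det\Sigma_\delta\,\det(P^{-1}+E^\top\Sigma_\delta^{-1}E)\big].
\]
The bracket is infinite if $P_{s_j}$ is singular, so $P_t\succ0$ for all $t<L$. This proves $S\prec\Sigma$. The function $\rho_\delta$ is decreasing and vanishes at $\Sigma$, so $\rho_\delta(P_t)\ge0$. Also $\rho_\delta(P_t)\to\rho(S_t)$ as $\delta\to0$. Averaging over the position of the grid gives $\int_0^{L-\delta}\rho_\delta(P_t)\,dt\le Lr_\alpha$. Fatou's lemma and the convexity of $\rho$ complete the proof of (\ref{almost}).

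\emph{Step 3: passage to the limit.} Let $\cL(x,z,r)<\infty$ and take strategies that realise the limit in (\ref{cell}). By Lemma \ref{lem:cell}(ii) we may assume that their lengths tend to infinity. The quantities $(v,w,\Xi,S)$ of Step 2 are bounded, so they converge along a subsequence. The limit has $\Pi\succeq0$ and $P\succeq0$. The bound on $\rho$ gives $C_2C_2^\top\preceq c'P$ along the sequence, for a constant $c'$, and hence in the limit.

As in \cite{TSU}, it follows that $P\succ0$. Indeed, $Py=0$ implies $C_2^\top y=0$, hence $y^\top\Pi y=0$, hence $PA^\top y=\Pi y=0$. So $\ker P$ is an $A^\top$-invariant subspace of $\ker C_2^\top$, and it is trivial by controllability. The limit therefore satisfies (\ref{sdp}) with $S\in\cS$ and has the value $\cL(x,z,r)$.

\emph{Step 4: the Hamiltonian.} Let $M_S=\bar b\,\bar b^\top+\sum_j\bar N_jS\bar N_j^\top$. Then $M_\Sigma=M$ and $p^\top M_Sp=|\bar b^\top p|^2+\tr(G_pSG_p^\top)$. For fixed $S$ we minimise over $v$ and $\Gamma$, which gives $v=-\bar b^\top p$, $\Gamma=-G_p$ and $z=-M_Sp$. Thus
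\begin{equation}\label{dual}
\inf_z\{p\cdot z+\cL(x,z,r)\}=-\tfrac12\sup_{S\in\cS,\ \rho(S)\le r}p^\top M_Sp,\qquad
\cL(x,-M_Sp,\rho(S))\le\tfrac12p^\top M_Sp,
\end{equation}
and (\ref{ham}) follows. Since $\Omega_p\preceq\sigma(p)^2\Sigma^{-1}\preceq\sigma(p)^2P^{-1}$, equation (\ref{SPi}) gives
\begin{equation}\label{hankel}
\tfrac12\tr(G_pSG_p^\top)=\tfrac12\tr(\Omega_p\Pi)\le\sigma(p)^2\rho(S).
\end{equation}
The constant is sharp. Take $y\ne0$ with $\Omega_py=\sigma(p)^2\Sigma^{-1}y$, and let $\Pi=s\,yy^\top$. For small $s>0$ the matrix $S$ in (\ref{SPi}) belongs to $\cS$, and $\frac12\tr(\Omega_p\Pi)/\rho(S)\to\sigma(p)^2$ as $s\to0$. Together with $\rho(0)=0$, this proves the last claim of the theorem.
\end{proof}

\subsection{The two ends of the curve}\label{app:ends}

Put $d_\lambda(p)=\inf_{S\in\cS}\{\frac12\tr(G_p(\Sigma-S)G_p^\top)+\lambda\rho(S)\}$.

\begin{Lemma}\label{lem:high}
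Let Condition BL hold. For $0<\lambda<1$,
\[
\sqrt\lambda\,\|G_pC_2\|_*+\lambda\tr A\le d_\lambda(p)\le c(1+|p|^2)\sqrt\lambda .
\]
Moreover $d_\lambda(p)/\sqrt\lambda\to\|G_pC_2\|_*$ as $\lambda\to0$.
\end{Lemma}

\begin{proof}
The lower bound follows from $\|G_pC_2\|_*^2\le\tr(G_pPG_p^\top)\tr(C_2^\top P^{-1}C_2)$. For the upper bound take $S=(1-\sqrt\lambda)\Sigma$. For the limit let $H=(G_p^\top G_p+\delta\,\Id)^{1/2}$ with $\delta>0$. By controllability, the Riccati equation
\[
AP+PA^\top+C_2C_2^\top=\lambda^{-1}PH^2P
\]
has a solution $P\succ0$. Then $\Sigma-P\in\cS$, and (\ref{SPi}) gives $d_\lambda(p)\le\tr(HPH)$. Since $P\preceq\Sigma$, the equation shows first that $P\to0$, and then that $\lambda^{-1}(HPH)^2\to HC_2C_2^\top H$. Hence $\limsup d_\lambda(p)/\sqrt\lambda\le\|HC_2\|_*$. Now let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ends}]
Let $(U,M_\bullet)$ stand for $(U^0,\bar b\,\bar b^\top)$ or $(U^\infty,M)$. For a reduced control of finite cost, write $p_t=\nabla U(t,Z_t)$ and $\cL_t=\cL(Z_t,z_t,r_t)$. It\^o's formula gives
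\begin{equation}\label{verif}
\bar J(z,r)-U(0,x_0)=\E\int_0^\tau\big(p_t\cdot z_t+\cL_t+\tfrac12p_t^\top M_\bullet p_t\big)dt+\E\int_\tau^T\cL_t\,dt .
\end{equation}
By Girsanov's theorem, every bounded measurable feedback can be used up to $\tau$. After $\tau$ we then take $z=0$ and $r=0$. From (\ref{endpoints}) and (\ref{verif}) we get $V(0)=U^0(0,x_0)$ in part (a) and $V(\infty)=U^\infty(0,x_0)$ in part (b).

(a) By (\ref{dual}) and (\ref{hankel}), the first integrand in (\ref{verif}) is at least $-\sigma_*^2r_t$. This proves the inequality.

Now let $0\le\lambda<\sigma_*^2$. Since (\ref{hankel}) is sharp, there are $S\in\cS\setminus\{0\}$ and a nonempty open set $\cO\subset(0,T)\times D$ on which $\frac12\tr(G_pSG_p^\top)>\lambda\rho(S)$, where $p=\nabla U^0$. Use the feedback $(z,r)=(-M_Sp,\rho(S))$ on $\cO$ and $(-\bar b\,\bar b^\top p,0)$ elsewhere. As $D$ is connected and the noise is nondegenerate, $R'=\E\int r_t\,dt$ is positive. By (\ref{dual}) and (\ref{verif}), $V(R')<V(0)-\lambda R'$. Convexity gives $V'(0+)<-\lambda$, and hence $V'(0+)=-\sigma_*^2$. The last assertion follows because $\sigma(p)=0$ if and only if $G_p=0$.

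(b) Let $\omega(\lambda)=\inf_{R<\infty}\{V(R)+\lambda R\}-V(\infty)$. We first show that
\begin{equation}\label{omega}
\omega(\lambda)=\kappa\sqrt\lambda+o(\sqrt\lambda)\qquad(\lambda\to0).
\end{equation}
We use the following consequence of Girsanov's theorem and Pinsker's inequality. If
\begin{equation}\label{close}
\E\int_0^\tau|z_t+M(Z_t)p_t|^2dt\to0,
\end{equation}
then the law of $Z$ stopped at $\tau$ tends in total variation to that of $Z^*$.

For the upper bound choose $S=S_\lambda(p)$ measurably, so that it attains $d_\lambda(p)$ up to an error $\lambda$. Use the feedback $(z,r)=(-M_Sp,\rho(S))$. By (\ref{dual}) and (\ref{verif}),
\[
\omega(\lambda)\le\E\int_0^\tau d_\lambda(p_t)\,dt+\lambda T .
\]
Also $|(M-M_S)p|^2\le c\tr(G_p(\Sigma-S)G_p^\top)=O(\sqrt\lambda)$ for bounded $p$, so (\ref{close}) holds. Lemma \ref{lem:high} and dominated convergence give $\limsup\omega(\lambda)/\sqrt\lambda\le\kappa$.

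For the lower bound take controls with $\bar J+\lambda\E\int r_t\,dt\le V(\infty)+\omega(\lambda)+\lambda$. Then $\bar J\to V(\infty)$. Since $M$ is bounded on $\bar D$, (\ref{endpoints}) shows that $|z_t+M(Z_t)p_t|^2$ is at most a constant times the first integrand in (\ref{verif}). So (\ref{close}) holds again. By (\ref{dual}), (\ref{verif}) and Lemma \ref{lem:high},
\[
\omega(\lambda)+\lambda\ge\E\int_0^\tau d_\lambda(p_t)\,dt\ge\sqrt\lambda\,(\kappa+o(1))+\lambda T\tr A .
\]
This proves (\ref{omega}).

As $V$ is convex and nonincreasing, $V(R)-V(\infty)=\max_{\lambda\ge0}\{\omega(\lambda)-\lambda R\}$ for $0<R<\infty$. The function $\omega$ is bounded, so only $\lambda=O(1/R)$ matters. Substituting $\lambda=s^2/R^2$ and using (\ref{omega}), we obtain
\[
R\,(V(R)-V(\infty))\to\max_{s\ge0}\,(\kappa s-s^2)=\kappa^2/4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
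By Theorem \ref{thm:ends}(a), $V$ is constant if and only if $\bar N_1^\top\nabla U^0\equiv0$. This holds if $\bar N_1=0$. Conversely, suppose that it holds and that $\bar N_1$ has a nonzero column. Then $U^0(t,\cdot)$ is constant on all segments in $D$ parallel to that column. Every such segment extends to $\partial D$, where $U^0=0$. Hence $U^0\equiv0$, and (\ref{hjb0}) gives $q_0\equiv0$, a contradiction.
\end{proof}

\end{document}
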